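\documentclass[a4paper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}

\title{The master curve of dense random beam networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Random networks of elastic fibers are a standard model for paper and other fiber-based materials. Simulations indicate that their stiffness, relative to the affine prediction of Cox, depends on a single combination of density and fiber slenderness. We prove that this master curve exists in the limit of high density, and we determine it. The setting is an isotropic planar Poisson network of unit-length Timoshenko beams in a fixed periodic cell, with rigid or pinned joints, axial stiffness $\mu$, proportional shear stiffness, and bending stiffness $\kappa$. If the density $\rho$ tends to infinity and $\kappa\rho^5/\mu\to\Lambda\in(0,\infty)$, the effective elasticity tensor is asymptotic to $\phi(\Lambda)$ times the tensor of Cox. The scalar $\phi(\Lambda)$ is determined by a distributional fixed-point equation for a single fiber, which has a unique integrable solution. In this limit, the Poisson ratio equals $1/3$ throughout the crossover from bending to stretching, and rigid joints give at most $4/3$ times the stiffness of pinned joints.
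\end{abstract}

\maketitle

\section{Introduction}

Fiber-based materials can be described by networks of one-dimensional beams that are joined where the fibers touch. G\"ortz, Hauck, M{\aa}lqvist, Rupp, and Swoboda \cite{GHMRS} analyze discretizations and preconditioners for such networks of Timoshenko beams. In their simulations of paper, they also treat the sheet as a continuum, both to initialize the iteration and to predict the period of vibration. Their analysis does not identify the stiffness of this continuum. How it depends on the fibers and their density is one of the main questions that network simulations are meant to answer.

The classical setting for this question is a planar network of independently placed straight fibers \cite{KC}, often called the Mikado model. Cox \cite{Cox} computed its stiffness under the hypothesis that every fiber follows the macroscopic strain. Slender fibers violate this hypothesis, since they can avoid stretching by bending. Head, Levine, and MacKintosh \cite{HLM} and Wilhelm and Frey \cite{WF} found numerically that the ratio of the true to the affine stiffness collapses onto a master curve; see \cite{SP} for simulations with Timoshenko beams and different joints, and \cite{BM} for a review. With density $\rho$, axial stiffness $\mu$, and bending stiffness $\kappa$, the collapse variable has the form $\kappa\rho^a/\mu$. The fits in \cite{HLM} and \cite{WF} correspond to $a=8$ and, after a shift of the density, $a\approx5.67$. It was also observed in \cite{HLM} that the Poisson ratio stays close to its affine value where the affine theory fails.

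The closest theoretical work is that of Heussinger and Frey \cite{HF}. They identify the axial sliding of fibers as the relevant motion and $\rho^{-2}$ as the relevant short length, and they propose a self-consistent equation for the mean energy of one fiber. Their scaling argument, like the effective medium theory in \cite{CMM}, gives $a=6$. These theories rest on closure approximations. We know of no proof that a master curve exists.

In this article, we prove that the master curve exists in the limit $\rho\to\infty$, with $a=5$, and we characterize it exactly (Theorem~\ref{thm:main}). The whole elasticity tensor is reduced by one scalar factor, which accounts for the observation on the Poisson ratio. The result concerns isotropic planar networks in a periodic cell of any fixed side length of at least four fiber lengths, and the limit does not depend on the cell. It makes no claim about the exponents that best fit data at moderate densities.

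The mechanism is that three nearly concurrent fibers form a triangle of size $\rho^{-2}$. If the fibers slide by amounts of order one, the triangle rotates by an amount of order $\rho^2$ and bends the adjacent edges, whose lengths are of order $\rho^{-1}$. It therefore acts as a spring of stiffness of order $\kappa\rho^5$. The hypergraph of these springs is locally a random tree, which we analyze by the objective method of Aldous and Steele \cite{AS}, with a Green function recursion in the manner of \cite{ATA}.

The main difficulty is that a local limit does not detect a small number of soft, extended deformations, and one such deformation could relax all the stress. We exclude this by a Korn-type inequality. Its proof combines a quantitative form of Maxwell's constraint counting with the insertion of additional random fibers. Related devices have been used for the rank of sparse random matrices \cite{BLS,CEGHR}.

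\subsection*{Outline}
Section~\ref{sec:model} introduces the model and states the results. Section~\ref{sec:tree} analyzes the limit problem, and Section~\ref{sec:tri} relates it to the network. The upper bound is proved in Section~\ref{sec:upper}, the Korn-type inequality in Section~\ref{sec:korn}, and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists remaining questions.

\section{Random Timoshenko beam networks}\label{sec:model}

\subsection{The network problem}
Fix $L\ge4$, and let $\mathbb T=\mathbb R^2/L\mathbb Z^2$ and $I=[-\frac12,\frac12]$. A \emph{fiber} $f=(x_f,\theta_f)\in\mathbb T\times[0,\pi)$ is the segment $x_f+It_f$, with tangent $t_f=(\cos\theta_f,\sin\theta_f)$ and normal $n_f=t_f^\perp$. The network $\cP$ is a Poisson process of fibers with intensity $\rho\dd f$, where $\mathrm df=\mathrm dx\dd\theta/\pi$. Crossing points are \emph{nodes}, and the pieces of a fiber between consecutive nodes are \emph{edges}.

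A \emph{configuration} consists of displacements $v_f\in H^1(I)^2$ and rotations $r_f\in H^1(I)$ such that the two displacements at each node agree. For \emph{rigid} joints the two rotations must also agree, while for \emph{pinned} joints they need not. For a symmetric strain matrix $\eps$, the energy is
\[
\cE_\eps(v,r)\coloneqq\sum_{f\in\cP}\int_I\mu\big(t_f\cdot(\eps t_f+v_f')\big)^2+\gamma\big(n_f\cdot(\eps t_f+v_f')-r_f\big)^2+\kappa(r_f')^2\dd s .
\]
For rigid joints, this is the in-plane part of the energy in \cite{GHMRS}, evaluated at the displacement $\eps x+v$. The ratio $\gamma/\mu>0$ is fixed throughout. The effective energy and its affine approximation are
\[
W(\eps)\coloneqq L^{-2}\min\cE_\eps,\qquad
W_{\mathrm{Cox}}(\eps)\coloneqq\mu\rho\int_0^\pi(t\cdot\eps t)^2\,\frac{\mathrm d\theta}\pi=\frac{\mu\rho}8\big((\tr\eps)^2+2|\eps|^2\big).
\]

We use the Mecke formula \cite[Ch.~4]{LP}: the expected sum of $F(f_1,\dots,f_m,\cP)$ over distinct fibers of $\cP$ equals
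\[
\rho^m\int\E F\big(f_1,\dots,f_m,\cP\cup\{f_1,\dots,f_m\}\big)\dd f_1\cdots\mathrm df_m .
\]
We also use that, for $|F(\cP)|\le C\,\#\cP$ and $F$ independent of $\rho$,
\begin{equation}\label{eq:russo}
\frac{\mathrm d}{\mathrm d\rho}\E F(\cP)=\E\int\big(F(\cP\cup\{f\})-F(\cP)\big)\dd f;
\end{equation}
see \cite[Ch.~19]{LP}. The symbols $O_P$ and $o_P$ denote boundedness and convergence to zero in probability as $\rho\to\infty$.

\subsection{The single-fiber problem}
For three directions $\theta_0,\theta_1,\theta_2$, put
\[
\alpha_0=\sin(\theta_2-\theta_1),\qquad\alpha_1=\sin(\theta_0-\theta_2),\qquad\alpha_2=\sin(\theta_1-\theta_0),
\]
so that $\sum_i\alpha_it_i=0$. Add three lines through the origin with these directions to an isotropic Poisson line process with unit length per unit area. Assign a rotation to each line at each of its nodes, subject to the joint condition, with all rotations at the origin equal to one. The \emph{rotational stiffness} of the origin is
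\begin{equation}\label{eq:J}
J\coloneqq\inf\sum_e\frac4{l_e}\big(r_e^2+r_e\tilde r_e+\tilde r_e^2\big),
\end{equation}
where the edge $e$ has length $l_e$ and end rotations $r_e,\tilde r_e$. The six edges at the origin have exponentially distributed lengths $l_1,\dots,l_6$. Since $1+r+r^2\ge\frac34$, and since all other rotations may be set to zero,
\begin{equation}\label{eq:Jbound}
3\sum_il_i^{-1}\le J\le4\sum_il_i^{-1}.
\end{equation}
Hence $w(\theta_0,\theta_1,\theta_2)\coloneqq\E\sqrt J$ lies between two positive constants. This function is symmetric and rotation invariant.

For $\Lambda>0$, let $(s_j,y_j,\theta_{j1},\theta_{j2})_j$ be a Poisson process on $I\times(0,\infty)\times[0,\pi)^2$ with density $\pi^{-2}\sqrt\Lambda\,w(0,\theta_1,\theta_2)$, and let $\alpha_{ji}$ be the numbers belonging to $(0,\theta_{j1},\theta_{j2})$. Given independent copies $\xi_{j1},\xi_{j2}$ of a random variable $\xi\ge0$, define the spring constants
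\begin{equation}\label{eq:q}
q_j\coloneqq\frac{\alpha_{j0}^2}{y_j^2+\alpha_{j1}^2\xi_{j1}+\alpha_{j2}^2\xi_{j2}} .
\end{equation}
With $u$ independent and uniform on $I$, we consider the equation in distribution
\begin{equation}\label{eq:rde}
\xi\overset{d}{=}\sup_{0\ne b\in H^1(I)}\frac{b(u)^2}{\int_I(b')^2\dd s+\sum_jq_jb(s_j)^2} .
\end{equation}
Thus $\xi$ is the axial compliance at a random point of a fiber that is held by fibers of the same kind. The \emph{master curve} is
\begin{equation}\label{eq:phi}
\phi(\Lambda)\coloneqq\E\min_{b\in H^1(I)}\Big\{\int_I(1+b')^2\dd s+\sum_jq_jb(s_j)^2\Big\},
\end{equation}
where $\xi$ is the solution from part (i) below. We set $\phi(0)=0$ and $\phi(\infty)=1$.

\subsection{Main results}

\begin{theorem}[Master curve]\label{thm:main}
Fix $L\ge4$, the ratio $\gamma/\mu$, and the type of joint.
\begin{enumerate}
\item[(i)] For every $\Lambda\in(0,\infty)$, exactly one law with finite mean solves \eqref{eq:rde}.
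\item[(ii)] Let $\rho\to\infty$ and $\kappa\rho^5/\mu\to\Lambda\in[0,\infty]$. If $\Lambda=\infty$, assume also that $\kappa\rho^2/\mu\to0$. Then, for every $\eps\ne0$,
\[
W(\eps)/W_{\mathrm{Cox}}(\eps)\longrightarrow\phi(\Lambda)\qquad\text{in probability and in }L^1 .
\]
\end{enumerate}
\end{theorem}

For $\Lambda>0$, the network is therefore asymptotically isotropic, with Young's modulus $\phi(\Lambda)\mu\rho/3$ and Poisson ratio $1/3$.

\begin{theorem}[Shape of the master curve]\label{thm:shape}
The function $\phi$ is concave and strictly increasing. As $\Lambda\to0$, the ratio $\phi(\Lambda)/\Lambda$ has a finite positive limit. There are constants $c,C>0$ such that
\[
c\Lambda^{-1/3}\le1-\phi(\Lambda)\le C\Lambda^{-1/3}\qquad\text{for }\Lambda\ge1 .
\]
The curves for the two types of joint satisfy $\phi_{\mathrm{pinned}}\le\phi_{\mathrm{rigid}}\le\frac43\phi_{\mathrm{pinned}}$.
\end{theorem}

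\section{The limit problem}\label{sec:tree}

\subsection{A random hypertree}
We construct a hypertree $\cT$ whose vertices are called fibers and whose hyperedges are called triangles. The root $o$ has a uniform direction. Every fiber carries an independent unit-rate Poisson process of points $(s,h)\in I\times(0,\infty)$. Each point is a triangle $T$ at position $s$ with size $h_T=h$. It contains two new fibers $g$, with independent uniform directions and attachment points $u_g\in I$. We write $s_{T,f}$ for the position of $T$ on its fiber $f$. The triangle also receives a stiffness $J_T$ from \eqref{eq:J}, using an independent line process, and we put $y_T=h_T/\sqrt{\Lambda J_T}$. Up to a rotation, the new triangles on a fiber then form the Poisson process used in \eqref{eq:q}.

For any hypergraph with such marks and functions $b_f\in H^1(I)$, define
\[
m_T(b)\coloneqq\sum_{i=0}^2\alpha_ib_{f_i}(s_{T,f_i})\quad\text{for }T=\{f_0,f_1,f_2\},\qquad
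Bb\coloneqq\big((b_f')_f,\,(m_T(b)/y_T)_T\big).
\]
We measure $Bb$ in $\bigoplus_fL^2(I)\oplus\ell^2$, and $\one_f$ denotes the unit vector of this space that equals one on $f$. For $b$ itself we use $\|b\|^2=\sum_f\|b_f\|^2$ with $\|b_f\|^2=b_f(0)^2+\int_I(b_f')^2$. Note that $\sup b_f^2\le2\|b_f\|^2$.

The \emph{reflection} at a fiber $g$ replaces $s_{T,g}$ by $-s_{T,g}$ for all $T\ni g$. Given all other data, the positions are independent and uniform, so reflections preserve the law of $\cT$. The isometries $b_g(s)\mapsto b_g(-s)$ of the domain and $z_g(s)\mapsto-z_g(-s)$ of the range transform $B$ into the operator of the reflected tree. They send $\one_g$ to $-\one_g$ and fix every other $\one_f$. This symmetry will remove all interactions between the strains imposed on different fibers.

\subsection{The fixed-point equation}
The identity
\begin{equation}\label{eq:elim}
\min_{a_1,a_2}\Big\{\frac{(\sum_i\alpha_ia_i)^2}{y^2}+\frac{a_1^2}{\xi_1}+\frac{a_2^2}{\xi_2}\Big\}=\frac{\alpha_0^2a_0^2}{y^2+\alpha_1^2\xi_1+\alpha_2^2\xi_2}
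\end{equation}
shows that \eqref{eq:q} and \eqref{eq:rde}, with $u=u_f$, eliminate the descendants of a fiber $f$ from $\|Bb\|^2$. Let $\xi_f^{R,M}$ be the result of this recursion when all fibers $R$ generations below $f$ have the value $M\ge0$. Starting from $M$ amounts to replacing the subtree of each such fiber $g$ by the energy $b_g(u_g)^2/M$. Let $\phi_o^{R,M}$ be the corresponding minimum in \eqref{eq:phi} at the root.

The recursion is monotone. It is also continuous when the values of the children converge to finite limits, because $q_j\le y_j^{-2}$ and $\sum_jy_j^{-2}<\infty$.

\begin{lemma}[Existence and uniqueness]\label{lem:rde}
There are random variables $\Gamma_f$, with $\|\Gamma_f\|_{L^4}\le C(\Lambda^{-1/3}+\Lambda^{-1})$ for every value of $u_f$, such that
\begin{equation}\label{eq:Gamma}
\xi_f^{R,M}\le\Gamma_f+2^{-R}M .
\end{equation}
As $R\to\infty$, the variables $\xi_f^{R,M}$ and $\phi_o^{R,M}$ converge almost surely to limits $\xi_f$ and $\phi_o$ that do not depend on $M$. The law of $\xi_f$ is the only solution of \eqref{eq:rde} with finite mean.
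\end{lemma}

\begin{proof}
Let $\ell=\min(\frac14,\Lambda^{-1/3})$, and call a triangle \emph{regular} if all $|\alpha_i|\ge\frac12$. In a subinterval of $I$ of length $\ell$ containing $u_f$, select the $16$ regular new triangles with smallest $y_j$. They satisfy $\|y_j^2\|_{L^4}\le C/(\Lambda\ell^2)$. Comparing $b(u_f)$ with the average of the $16$ values $b(s_j)$, the Cauchy--Schwarz inequality bounds the supremum in \eqref{eq:rde} by
\[
\ell+\frac1{256}\sum_{j=1}^{16}\frac1{q_j}\le\ell+\frac1{64}\sum_{j=1}^{16}\big(y_j^2+\xi_{j1}+\xi_{j2}\big).
\]
The coefficients of the children sum to $\frac12$. Iterating this linear expression gives a convergent series $\Gamma_f$ with the stated moment bound, and \eqref{eq:Gamma} follows.

The recursion started from $0$ increases in $R$, and the recursion started from $\Gamma_g+M$ decreases in $R$. The two sequences enclose $\xi_f^{R,M}$, and both limits solve \eqref{eq:rde} with finite mean. By monotonicity, the lower limit $\xi^-$ is stochastically smaller than any solution. It remains to show that a solution $\xi$ with finite mean has the law of $\xi^-$.

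Let $G$ be the Green function of the quadratic form in the denominator of \eqref{eq:rde}, and let $G_j$ be the value at $(s_j,s_j)$ of the Green function without the $j$th spring. Then $q_jG(s_j,s_j)=q_jG_j/(1+q_jG_j)$. In the Mecke formula, $G_j$ becomes a third independent copy $\xi_0$ of $\xi$. With independent uniform angles, symmetry in the three indices gives
\begin{equation}\label{eq:maxwell}
\E\sum_jq_jG(s_j,s_j)=\sqrt\Lambda\,\E\int_0^\infty\frac{w\,\alpha_0^2\xi_0\dd y}{y^2+\sum_i\alpha_i^2\xi_i}
=\frac{\pi\sqrt\Lambda}6\,\E\Big[w\Big(\sum_{i=0}^2\alpha_i^2\xi_i\Big)^{1/2}\Big].
\end{equation}
The right-hand side is finite and strictly increasing in the law of $\xi$. The sum on the left is nondecreasing in every $q_j$, since its derivative is
\[
G(s_j,s_j)-\sum_iq_iG(s_i,s_j)^2=\int_I\big(\partial_sG(s,s_j)\big)^2\dd s .
\]
By \eqref{eq:q}, the left-hand side is thus nonincreasing in the law of $\xi$. Since \eqref{eq:maxwell} holds for both $\xi^-$ and $\xi$, their laws coincide.
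\end{proof}

This proves Theorem~\ref{thm:main}(i). We have $\E\phi_o=\phi(\Lambda)$, and $\phi_o$ is independent of $\theta_o$ by rotation invariance. Induction on $R$, using \eqref{eq:elim} and $\sum_jy_j^{-2}<\infty$, shows that $\phi_o^{R,0}$ is the infimum of $\|\one_o+Bb\|^2$ over all $b$ supported on finitely many fibers of the generations $0,\dots,R-1$. Consequently,
\begin{equation}\label{eq:var}
\phi_o=\inf\big\{\|\one_o+Bb\|^2\,:\,b_f=0\text{ for all but finitely many }f\big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
The functional in \eqref{eq:var} is affine and nondecreasing in $\Lambda$, so $\phi$ is concave and nondecreasing. By \eqref{eq:Jbound}, $J_{\mathrm{pinned}}\le J_{\mathrm{rigid}}\le\frac43J_{\mathrm{pinned}}$, which gives the comparison of the joints.

Take the regular triangle with smallest $y$ in each of the two end intervals of length $\ell$, at positions $s_1<s_2$. Since $s_2-s_1=\int_{s_1}^{s_2}(1+b')\dd s-b(s_2)+b(s_1)$, the Cauchy--Schwarz and Jensen inequalities yield
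\[
\phi(\Lambda)\ge\E\frac{(1-2\ell)^2}{1+q_1^{-1}+q_2^{-1}}\ge\frac{(1-2\ell)^2}{1+C(\Lambda^{-1/3}+\Lambda^{-1})} .
\]
Hence $\phi\ge c\Lambda$ for $\Lambda\le1$, and $1-\phi\le C\Lambda^{-1/3}$ for $\Lambda\ge1$.

Testing \eqref{eq:phi} with multiples of $(\ell-\frac12-s)_+$ gives $1-\phi\ge\E[\ell/(1+\ell Q_\ell)]$, where $Q_\ell$ is the sum of $y_j^{-2}$ over the left end interval. By scaling, $\ell Q_\ell$ has the law of $\Lambda\ell^3$ times a fixed $\frac12$-stable variable. As $\Lambda\ell^3\le1$, we get $1-\phi\ge c\ell$. A concave function that stays below its limit at infinity is strictly increasing.

Finally, let $Q=\sum_jq_j$. The test functions $b=-s$ and $b=1$ show that $\phi\le\E Q/4$ and that the supremum in \eqref{eq:rde} is at least $1/Q$. Since $\alpha_0^2\le\min(1,2\alpha_1^2+2\alpha_2^2)$, we have $q_j^{-1}\ge y_j^2+\frac12\min(\xi_{j1},\xi_{j2})$. Integration in $y$ gives
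\[
\E Q^p\le\E\sum_jq_j^p\le C\sqrt\Lambda\;\E Q^{p-1/2}\qquad\text{for }p\in\{\tfrac34,1\}.
\]
As $Q\le\sum_jy_j^{-2}$, the moment $\E Q^{1/4}$ is finite. Hence $\E Q^{3/4}$ and then $\E Q$ are finite, and $\E Q\le C(\Lambda\,\E Q)^{1/2}$. Thus $\phi\le C\Lambda$. By concavity, $\phi(\Lambda)/\Lambda$ converges as $\Lambda\to0$.
\end{proof}

\section{Small triangles in the network}\label{sec:tri}

From now on, we normalize $\mu=1$ and $|\eps|=1$. Until the last paragraph of Section~\ref{sec:lower}, we assume that $\Lambda_\rho\coloneqq\kappa\rho^5\to\Lambda\in(0,\infty)$. We write $\sigma_f=t_f\cdot\eps t_f$ and $\sigma=\sum_f\sigma_f\one_f$. For a configuration, $b_f=t_f\cdot v_f$ is the axial displacement, and $e_f$ is the contribution of $f$ to $\cE_0$.

\subsection{Local convergence}
A \emph{triple} consists of three fibers of which one, say $f_0$, crosses the other two. After lifting it to the plane, set
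\[
D=\sum_i\alpha_i\,n_{f_i}\cdot x_{f_i},\qquad h=\rho^2|D| .
\]
If $D\neq0$, there is a unique infinitesimal rigid motion with prescribed axial components $a_i$ on the three lines, and its rotation is $-\sum_i\alpha_ia_i/D$. If the two crossings have positions $s,s'$ on $f_0$ and $u_1,u_2$ on $f_1,f_2$, then
\begin{equation}\label{eq:jac}
|D|=|\alpha_1\alpha_2|\,|s-s'|,\qquad
\rho^2\dd f_1\dd f_2=\pi^{-2}\dd s\dd(\rho^2D)\dd u_1\dd u_2\dd\theta_1\dd\theta_2 .
\end{equation}
The two signs of $D$ compensate for the two orderings of $f_1,f_2$, so triples occur at unit rate in $(s,h)$.

For an integer $K\ge2$, a \emph{$K$-triangle} is a triple with $K^{-1}\le h\le K$ and all $|\alpha_i|\ge K^{-1}$. Its side lengths lie between $K^{-1}\rho^{-2}$ and $K^3\rho^{-2}$. We let $s_{T,f}$ be the position of a crossing of $f$ with another fiber of $T$.

If the three sides are edges, the \emph{patch} of $T$ consists of all other edges whose ends are within graph distance $K$ of the corners. We let $\rho J_T^K$ be the minimum of the sum in \eqref{eq:J} over the patch, with rotations one at the corners. Otherwise, the patch is empty and we set $J_T^K=1$. In the network, $y_T$ denotes $h_T/(\Lambda_\rho J_T^K)^{1/2}$.

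The patch contains $K$ disjoint layers of edges that join consecutive graph distances. One layer carries at most the fraction $1/K$ of the minimal energy. Setting the rotations to zero at its outer nodes and beyond multiplies its energy by at most $\frac43$. We obtain a \emph{profile} $r^T$ that equals one at the corners, vanishes from distance $K$ on, and has energy at most $(1+K^{-1})\rho J_T^K$.

The same construction on the line process defines $J^K$, with $J^K\le J\le(1+K^{-1})J^K$. Let $\cT^K$ be the hypertree obtained from $\cT$ by keeping only $K$-triangles and replacing $J$ by $J^K$.

\begin{lemma}[Local convergence]\label{lem:local}
Fix $K$ and $R$, and consider the ball of radius $R$ around a fiber in the hypergraph of $K$-triangles, with marks $\theta_f,s_{T,f},h_T,y_T$. For a fiber added to $\cP$, all moments of the size of this ball are bounded uniformly in $\rho$. Let $X_f$ be a function of the ball around $f$ that is bounded by a polynomial in its size and is almost surely continuous on $\cT^K$. Then
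\[
\frac1{\rho L^2}\sum_{f\in\cP}X_f\longrightarrow\E X_o\qquad\text{in }L^1 .
\]
\end{lemma}

\begin{proof}
Two given fibers form $O(\rho^{-1})$ $K$-triangles with $\cP$ in expectation, since the third must pass within $O(\rho^{-2})$ of a given point. Hence one given fiber forms $O(1)$. Add a root fiber and count the rooted copies of a fixed finite connected hypergraph. Attaching the triangles one at a time, the Mecke formula bounds the expected count by $O(1)$. This gives the moment bounds.

For a hypertree, use the variables \eqref{eq:jac} for each new triangle. Apart from a set of vanishing measure near the fiber ends, they have the same range and density as in $\cT^K$. For fixed values of the variables, the triangles shrink to points as $\rho\to\infty$. For almost all values, these points are distinct, each lies only on its own three fibers, and there are no further triple points. Indeed, each new triangle has a uniform position, and its new fibers have uniform directions.

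The expected number of fibers of $\cP$ that pass within $O(\rho^{-1})$ of two of these points is $O(\rho^{-1})$. After dilation by $\rho$, the neighborhoods of the points therefore converge to independent Poisson line processes. The patches, and with them the marks $J_T^K$, converge in law. Thus the expected counts of marked hypertrees converge to those in $\cT^K$.

A connected hypergraph that is not a hypertree contains a rooted hypertree and a further triangle sharing two or three fibers with it. The first case costs a factor $O(\rho^{-1})$. The second requires an additional triple point in the limit. In both cases, the expected count tends to zero.

Up to these events, a copy of a hypertree is the whole ball exactly when no further triangle meets its fibers of depth less than $R$. The factorial moments of the number of such triangles are again counts of hypertrees, and their limits are those of a Poisson variable. The Bonferroni inequalities give convergence of the ball in law. The same argument for two independent uniform roots shows that their balls are asymptotically independent. Hence the mean of the normalized sum converges and its variance tends to zero.
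\end{proof}

Call a $K$-triangle \emph{clean} if its sides are edges, they are shorter than all edges of its patch, and the patch does not meet any other $K$-triangle or its patch. Let $\mathcal F_T$ consist of the fibers of $T$ and the fibers through the nodes of its patch.

\begin{lemma}[Exceptional triangles]\label{lem:clean}
All but $o_P(\rho)$ of the $K$-triangles are clean. If $Z\subset\cP$ is any random set with $\#Z=o_P(\rho)$, then $\mathcal F_T$ meets $Z$ for only $o_P(\rho)$ $K$-triangles.
\end{lemma}

\begin{proof}
The dilated patch of a typical triangle converges in law. For large $A$, all but a small fraction of the triangles therefore have uncrossed sides and a patch of diameter at most $A/\rho$ with edges longer than $1/(A\rho)$. Given one $K$-triangle, the expected number of others within distance $O(A/\rho)$ is $O(\rho^{-1})$, whether they share zero, one, or two fibers with it. A triangle whose patch meets the given patch lies within graph distance $2K$ of it, and this larger neighborhood also has diameter $O_P(\rho^{-1})$. This proves the first claim.

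By the counting in the previous proof, the number of $K$-triangles within distance $A/\rho$ of a given fiber has bounded second moment. The second claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Triangles as springs}
The \emph{chord rotation} $\omega_e$ of an edge is the mean of $n_f\cdot v_f'$ over it. If $r$ has mean $\bar r$ and end values $\bar r+a$ and $\bar r+\tilde a$ on an edge of length $l$, then
\begin{equation}\label{eq:hermite}
\int(r')^2\dd s\ge\frac4l\big(a^2+a\tilde a+\tilde a^2\big),
\end{equation}
with equality for quadratic $r$. For a $K$-triangle, put $\omega_T=-m_T(b)/D$, so that
\begin{equation}\label{eq:spring}
\kappa\rho J_T^K\omega_T^2=m_T(b)^2/y_T^2 .
\end{equation}

\begin{lemma}[Energy of a patch]\label{lem:patch}
Let $T$ be clean. For every configuration, the bending energy $\mathcal B_T$ on its patch satisfies
\[
|m_T(b)|/y_T\le\mathcal B_T^{1/2}+C_T\,\rho^{-1/2}\max_{g\in\mathcal F_T}\big(e_g^{1/2}+|b_g(0)|\big).
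\]
The constants $C_T$ do not depend on the configuration. If $A_\rho\to\infty$, only $o_P(\rho)$ of them exceed $A_\rho$.
\end{lemma}

\begin{proof}
Denote the maximum by $A$. The implied constants below depend only on the fixed parameters and on the size, angles, and dilated edge lengths of the patch. These converge in law, which gives the last assertion.

The displacement at a node is determined by its two axial components, so it is $O(A)$ on the patch. On an edge of length $l$, the shear energy shows that $\bar r-\omega_e=O(Al^{-1/2})$. Thus $\bar r=O(\rho A)$ on every patch edge.

Along a side of $T$, the axial displacement varies by $O(A/\rho)$. At the corners, $v$ is therefore within $O(A/\rho)$ of a rigid motion with rotation $\omega_T$. It follows that $\bar r=\omega_T+O(\rho A)$ on each side. The oscillation of $r$ on a side is at most $A(l/\kappa)^{1/2}=O(\rho^{3/2}A)$. Hence all rotations at the corners equal $\omega_T+O(\rho^{3/2}A)$.

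By \eqref{eq:hermite}, the triangle inequality, and the definition of $J_T^K$,
\[
\mathcal B_T^{1/2}\ge(\kappa\rho J_T^K)^{1/2}|\omega_T|-O\big((\kappa\rho)^{1/2}\rho^{3/2}A\big).
\]
The claim follows from \eqref{eq:spring} and $\kappa\rho=O(\rho^{-4})$.
\end{proof}

\begin{lemma}[Extension of axial displacements]\label{lem:ext}
There are weights $V_f\ge0$, independent of $b$, with
\begin{equation}\label{eq:V}
\lim_{K\to\infty}\limsup_{\rho\to\infty}\frac1\rho\,\E\sum_f\min(V_f,1)=0,
\end{equation}
such that every family $b$ is the axial part of a configuration with $n_f\cdot v_f'=r_f$ whose bending energy $\mathcal B$ satisfies
\[
\mathcal B^{1/2}\le(1+K^{-1})\Big(\sum_{T\text{ clean}}\frac{m_T(b)^2}{y_T^2}\Big)^{1/2}+\Big(\sum_fV_f\|b_f\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The family $b$ determines the nodal displacements and hence all chord rotations. At a corner $x$ of a clean triangle, set $r_x^0=0$. At any other node, set $r_x^0=\omega_{e_x}$, where $e_x$ is the shortest edge at $x$, or $r_x^0=0$ if there is none. Prescribe the nodal rotations $r^0+\sum_{T\text{ clean}}\omega_Tr^T$. Interpolate the transverse displacement by cubic Hermite polynomials on the edges, extend it linearly to the fiber ends, and let $r$ be its derivative.

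Equality holds in \eqref{eq:hermite}, with $\bar r=\omega_e$. By \eqref{eq:spring}, the profiles on the disjoint patches give the first term of the estimate. The remainder has energy at most $6\kappa\sum_e\sum_{x\in e}a_{x,e}^2/l_e$. Here $a_{x,e}=\omega_T-\omega_e$ on a side of a clean triangle $T$, and $a_{x,e}=r_x^0-\omega_e$ otherwise.

For a triple $\tau$, let $\beta_\tau=\sum_{f\in\tau}\|b_f\|^2$. Let $d_\tau$ be the distance from its crossing points to the nearest other fiber, or $1$ if this is smaller. An edge $e$ determines the triple $\tau(e)$ of fibers through its ends. The displacement at an end is bounded by the axial displacements divided by the sine of the crossing angle, so \eqref{eq:jac} gives
\begin{equation}\label{eq:chord}
\omega_e^2\le C\beta_{\tau(e)}/D_{\tau(e)}^2 .
\end{equation}
There are four cases.
\begin{enumerate}
\item The edge $e$ is a side of a clean triangle $T$. As in Lemma~\ref{lem:patch}, $a_{x,e}^2\le C_K\rho^2\beta_T$, so $\kappa a_{x,e}^2/l_e\le C_K\beta_T/\rho$.
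\item The node $x$ is a corner of a clean triangle, and $e$ is not a side. The third fiber of the triangle shows that $d_{\tau(e)}\le l_e$, and \eqref{eq:chord} applies.
\item The node $x$ is not such a corner, and $\tau(e)\ne\tau(e_x)$. Each of the two triples has a fourth fiber within distance $l_e$ of $x$. Hence $d_{\tau(e)},d_{\tau(e_x)}\le l_e$, and \eqref{eq:chord} applies to both edges.
\item The node $x$ is not such a corner, and $\tau(e)=\tau(e_x)=\tau$. Either $e=e_x$ and $a_{x,e}=0$, or the two edges span a triangle with sides of length at most $2l_e$. If $b$ were constant on each side, the chord rotations would agree. Since the squared oscillation of $b$ on a side is at most $2l_e\beta_\tau$, the argument for \eqref{eq:chord} gives $a_{x,e}^2/l_e\le C\beta_\tau/D_\tau^2$.
\end{enumerate}
In the last three cases, $\kappa a_{x,e}^2/l_e$ is bounded by terms $C\beta_\tau/(h_\tau^2\rho d_\tau)$, where $\tau$ is not a clean $K$-triangle. Each triple occurs a bounded number of times. We may therefore take
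\[
V_f=\sum_{T\ni f\text{ clean}}\frac{C_K}\rho+\sum_{\tau\ni f\text{ not a clean $K$-triangle}}\frac{C}{h_\tau^2\,\rho d_\tau} .
\]

The first sum is negligible in \eqref{eq:V}. Given $\tau$, we have $\mathbb P(\rho d_\tau\le t)\le Ct$ for $t\le1$, so $\E(\rho d_\tau)^{-3/4}\le C$. A term of the second sum, truncated at one, thus has expectation at most $C\min(1,h_\tau^{-3/2})$. This bound is integrable with respect to \eqref{eq:jac}, and its integral outside the parameter range of $K$-triangles tends to zero as $K\to\infty$. By Lemmas~\ref{lem:local} and~\ref{lem:clean}, the expected number of $K$-triangles that are not clean is $o(\rho)$. This proves \eqref{eq:V}.
\end{proof}

\section{The upper bound}\label{sec:upper}

We first remove the shear caused by the affine strain. On an edge or a dangling end of length $l$, the zero configuration has shear energy at most $\gamma l$. Alternatively, take the cubic transverse displacement with value zero and slope $-n_f\cdot\eps t_f$ at both ends, and put $r_f=n_f\cdot(\eps t_f+v_f')$. This has no shear energy, and its bending energy is at most $12\kappa/l$.

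Both choices vanish at the nodes, and the better one costs at most $(12\gamma\kappa)^{1/2}$. Since there are $O_P(\rho^2)$ edges, we obtain a configuration with $b=0$ whose shear and bending terms in $\cE_\eps$ total
\begin{equation}\label{eq:affine}
O_P\big(\rho^2\sqrt\kappa\big)=o_P(\rho).
\end{equation}

\begin{lemma}[Upper bound]\label{lem:upper}
We have $W(\eps)\le\phi(\Lambda)W_{\mathrm{Cox}}(\eps)+o_P(\rho)$.
\end{lemma}

\begin{proof}
Fix $n\le K$, and define $B$ using the $K$-triangles. Let $\mathcal N_f$ be the ball of radius $n$ around $f$ in the hypergraph of $n$-triangles. Let $b^f$ minimize
\[
\|\one_f+Bb\|^2+n^{-1}\|b\|^2
\]
among the functions supported in $\mathcal N_f$. We reset $b^f=0$ if $\#\mathcal N_g>A$ for some $g\in\mathcal N_f$. Here $A=A(n)$ is chosen so that this event has probability at most $1/n$ at the root of $\cT$. Then each fiber lies in the support of at most $A$ functions $b^f$. Moreover, $\|b^f\|^2\le n$, and $z^f\coloneqq\one_f+Bb^f$ has norm at most one.

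For $g\ne o$, the reflection at $o$ changes the sign of $\langle z^o,z^g\rangle$. Lemma~\ref{lem:local} therefore gives
\[
\frac1{\rho L^2}\Big\|\sum_f\sigma_fz^f\Big\|^2\longrightarrow\E\sum_g\sigma_o\sigma_g\langle z^o,z^g\rangle=\E\big[\sigma_o^2\|z^o\|^2\big].
\]
Passing from $\cT^K$ to $\cT$ only increases the minimized functional, and the balls $\mathcal N_o$ exhaust $\cT$. By \eqref{eq:var}, the limit is at most $\phi(\Lambda)\E\sigma_o^2+\delta_n$, where $\delta_n\to0$ independently of $K$.

By \eqref{eq:V}, there are numbers $\eta_K\to0$ such that, for large $\rho$, the expected number of fibers with $V_g>\eta_K$ is at most $\eta_K\rho$. Let $\mathcal X$ be the set of $f$ for which the support of $b^f$ contains such a fiber, and put $b=\sum_{f\notin\mathcal X}\sigma_fb^f$. Each component of $B$ involves at most $3A$ of the functions $b^f$, and $\|Bb^f\|\le2$. Hence
\[
\E\Big\|\sigma+Bb-\sum_f\sigma_fz^f\Big\|^2\le12A\,\E\#\mathcal X\le12A^2\eta_K\rho,\qquad
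\sum_gV_g\|b_g\|^2\le\eta_KA^2n\,\#\cP .
\]
Extend $b$ by Lemma~\ref{lem:ext} and add the configuration from \eqref{eq:affine}. The result satisfies
\[
\cE_\eps^{1/2}\le(1+K^{-1})\|\sigma+Bb\|+\big(\eta_KA^2n\,\#\cP\big)^{1/2}+o_P(\rho^{1/2}).
\]
The claim follows by letting $\rho$, then $K$, and then $n$ tend to infinity.
\end{proof}

\section{A Korn-type inequality}\label{sec:korn}

For the lower bound, we need to control the displacements of the minimizer. We first estimate compliances in a weakly grounded network and then remove the grounding.

\subsection{Compliance estimates}
For $0<\lambda\le1$, let
\[
\cE^\lambda\coloneqq\cE_0+\lambda\sum_gb_g(0)^2,\qquad
G_f^\lambda\coloneqq\sup\frac{b_f(0)^2}{\cE^\lambda(v,r)}\le\frac1\lambda ,
\]
where the supremum is over configurations with $\cE^\lambda>0$.

\begin{lemma}[Grounded compliance]\label{lem:ground}
For every fixed $\lambda$,
\[
\limsup_{\rho\to\infty}\frac1\rho\,\E\sum_f(G_f^\lambda)^4\le C(1+\Lambda^{-4}),
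\]
with $C$ independent of $\lambda$.
\end{lemma}

\begin{proof}
Fix $K$ and $R$. For all but $o_P(\rho)$ fibers $f$, the ball of radius $R$ is a hypertree of clean triangles with $\sum_TC_T^2\le\lambda\rho$. Lemma~\ref{lem:patch} then gives $\sum_Tm_T(b)^2/y_T^2\le6\cE^\lambda$ on this ball. The stretching energy is at most $\cE^\lambda$, and the fibers of depth $R$ satisfy $\lambda\sum_gb_g(u_g)^2\le2\cE^\lambda$.

By \eqref{eq:elim}, $G_f^\lambda\le9\xi_f^{R,1/\lambda}$, where the recursion is evaluated on the ball with $u_f=0$. Apply Lemma~\ref{lem:local} to $\min(9\xi_f^{R,1/\lambda},1/\lambda)^4$. Let $K\to\infty$, using the continuity of the recursion, and then $R\to\infty$, using \eqref{eq:Gamma}.
\end{proof}

The next lemma is the form of Maxwell's count that removes the grounding. For a linear functional $\pi$ and a nonnegative quadratic form $A$, let $\|\pi\|_A^2$ be the least constant with $\pi^2\le\|\pi\|_A^2A$. It may be infinite.

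\begin{lemma}[Constraint counting]\label{lem:count}
Let $A$ be a bounded nonnegative quadratic form on a Hilbert space. Let $\pi_1,\dots,\pi_m,\ell_1,\dots,\ell_n$ be bounded functionals, and put $\Pi=\sum_g\pi_g^2$ and $A_i=A+\sum_{j\ne i}\ell_j^2$. If $\|\ell_i\|_{A+\Pi}^2\le\frac14$ and $\|\ell_i\|_{A_i}^2>1$ for all $i$, then
\[
n\le4\sum_g\|\pi_g\|_{A+\Pi}^2 .
\]
\end{lemma}

\begin{proof}
Adding a small multiple of the squared norm to $A$ preserves the hypotheses and does not increase the right-hand side. We may thus use $A$ as the inner product and regard $\Pi$ and $H=\sum_i\ell_i^2$ as operators of finite rank. With $c_i=\|\ell_i\|_{A_i}^2$, the rank-one inversion formula and monotonicity of eigenvalues give
\begin{align*}
\frac n2\le\sum_i\frac{c_i}{1+c_i}&=\tr\big[H(1+H)^{-1}\big]\le\tr\big[(H+\Pi)(1+H+\Pi)^{-1}\big]\\
&\le\tr\big[(H+\Pi)(1+\Pi)^{-1}\big]\le\frac n4+\sum_g\|\pi_g\|_{A+\Pi}^2 .\qedhere
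\end{align*}
\end{proof}

\subsection{Displacements of the minimizer}
Let $\Delta_f\ge0$ be the increase of $\min\cE_\eps$ when a fiber $f$ is added to $\cP$. Note that a minimizer satisfies
\begin{equation}\label{eq:apriori}
\sum_fe_f=\cE_0(v,r)\le\cE_\eps(0,0)\le C\,\#\cP .
\end{equation}

\begin{theorem}[Korn-type inequality]\label{thm:korn}
Assume that $\E\int\Delta_f\dd f=O(1)$. Then there are a minimizer of $\cE_\eps$ and a set $Z\subset\cP$ such that
\[
\#Z=o_P(\rho),\qquad\sum_{f\notin Z}|b_f(0)|^{4/3}=O_P(\rho).
\]
\end{theorem}

\begin{proof}
Declare each fiber independently to be a \emph{probe} with probability $\sqrt\lambda$. The other fibers form the \emph{base} network, to which $\cE^\lambda$ and $G^\lambda$ now refer. By Lemma~\ref{lem:ground}, we can let $\lambda=\lambda(\rho)\to0$ so slowly that $\E\sum_g(G_g^\lambda)^4\le C\rho$.

\emph{Step 1: Points of moderate compliance.}
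Let $\vartheta=\pi/100$. On each base fiber $g$, consider the crossings with those base fibers that are perpendicular to it up to the angle $\vartheta$. Suppose that two consecutive such crossings, with fibers $g_1,g_2$ at positions $s_1<s_2$, satisfy $2\rho^{-2}\le s_2-s_1\le\rho^{-1}$. We then include the piece $[s_1+\rho^{-2},s_1+2\rho^{-2}]$ of $g$ in a set $Y$. Let $\nu$ be arc length on $Y$.

The crossings on a given fiber form a Poisson process with rate of order $\rho$. By the law of large numbers, $\nu(g)\ge c/\rho$ for all but $o_P(\rho)$ base fibers. For the same reason, $\nu$, regarded as a measure of position and fiber direction, converges weakly in probability to a positive multiple of the uniform measure.

For a point $x$ of the above piece, compare the transverse displacement at $x$ with its linear interpolant between $s_1$ and $s_2$. The rotation contributes at most $2\rho^{-2}(e_g/(\kappa\rho))^{1/2}\le Ce_g^{1/2}$ to the difference, and the shear at most $Ce_g^{1/2}$. The displacements at $s_1,s_2$ are bounded in terms of the axial displacements of $g,g_1,g_2$. For a sufficiently large $C_1\ge1$, every configuration therefore satisfies
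\begin{equation}\label{eq:Theta}
|v(x)|^2\le\tfrac18\,\Theta(x)\,\cE^\lambda(v,r),\qquad
\Theta(x)\coloneqq C_1\big(1+G_g^\lambda+G_{g_1}^\lambda+G_{g_2}^\lambda\big).
\end{equation}
Each fiber is involved in at most $3\,\#\cP$ pieces, so $\int\Theta^4\dd\nu=O_P(1)$.

\emph{Step 2: Removal of the grounding.}
A direction is \emph{admissible} at $x\in Y\cap g$ if it differs by at least $2\vartheta$ from both $t_g$ and $n_g$, as unoriented directions. A \emph{hit} of a fiber $f$ is a point of $f\cap Y$ at which $t_f$ is admissible. At a hit, $\{f,g,g_1\}$ is a $K$-triangle for an absolute $K$. By Lemma~\ref{lem:local}, the number $N_f$ of hits of an added fiber has bounded moments of all orders.

For distinct $x,x'\in Y$ at distance at most one, define the functional
\[
\delta_{x,x'}(v)\coloneqq\frac{x-x'}{|x-x'|}\cdot\big(v(x)-v(x')\big).
\]
Call the pair \emph{loose} in a network if the inequality
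\begin{equation}\label{eq:firm}
\delta_{x,x'}^2\le\big(\Theta(x)+\Theta(x')\big)\,\cE_0
\end{equation}
fails for some configuration of that network. Call a fiber $f$ loose if two of its hits form a loose pair in $\cP\setminus\{f\}$.

For each loose probe $f_i$, choose such a pair and put $\ell_i=\delta_{x,x'}/(\Theta(x)+\Theta(x'))^{1/2}$. By \eqref{eq:Theta}, $\ell_i^2\le\frac14\cE^\lambda$. The stretching energy of the probe $f_j$ is at least $\ell_j^2$. If $A$ is the energy $\cE_0$ of the base network, the energy of $\cP\setminus\{f_i\}$ therefore dominates $A+\sum_{j\ne i}\ell_j^2$. Lemma~\ref{lem:count}, with $\pi_g=\sqrt\lambda\,b_g(0)$, shows that there are at most $4\lambda\sum_gG_g^\lambda$ loose probes. The probes form a Poisson process of intensity $\sqrt\lambda\rho$ that is independent of the base network. Hence the Mecke formula gives
\begin{equation}\label{eq:loose}
\E\int1_{\{f\text{ loose}\}}\dd f\le C\sqrt\lambda\longrightarrow0 .
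\end{equation}

\emph{Step 3: Elongations of the minimizer.}
Let $(v,r)$ and $(\tilde v,\tilde r)$ minimize $\cE_\eps$ on $\cP$ and on $\cP\cup\{f\}$. By orthogonality, $\Delta_f$ is the sum of $\cE_0(\tilde v-v,\tilde r-r)$ on $\cP$ and the contribution of $f$ to $\cE_\eps(\tilde v,\tilde r)$. For hits $x,x'$ of $f$, the second part gives $|\delta_{x,x'}(\tilde v)|\le1+\Delta_f^{1/2}$. If the pair is not loose in $\cP$, applying \eqref{eq:firm} to the first part yields
\begin{equation}\label{eq:insert}
\delta_{x,x'}(v)^2\le C\big(\Theta(x)+\Theta(x')\big)(1+\Delta_f).
\end{equation}

Call a pair \emph{visible} if $0<|x-x'|\le\frac12$ and its direction is admissible at both points. The fibers that meet two length elements at $x,x'$ under angles $\varphi,\varphi'$ have measure
\[
\frac{(1-|x-x'|)\,|\sin\varphi\sin\varphi'|}{\pi|x-x'|}\dd\nu(x)\dd\nu(x').
\]
This density is bounded below on visible pairs. By \eqref{eq:loose} and the Cauchy--Schwarz inequality, the loose visible pairs have $\nu\otimes\nu$-measure at most $C\int N_f^21_{\{f\text{ loose}\}}\dd f=o_P(1)$. On the other visible pairs, \eqref{eq:insert} and Young's inequality give
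\begin{align*}
\iint|\delta_{x,x'}(v)|^{4/3}\dd\nu\dd\nu
&\le C\int(1+\Delta_f)^{2/3}N_f\sum_{x\text{ hit}}\Theta(x)^{2/3}\dd f\\
&\le C\int\big(1+\Delta_f+N_f^{11}\big)\dd f+C\int\Theta^4\dd\nu=O_P(1).
\end{align*}

\emph{Step 4: From elongations to displacements.}
Fix a square grid on $\mathbb T$ of mesh size at most $10^{-3}$, triangulated by edges in the directions $0,\pi/4,\pi/2$. A displacement of its vertices without elongations lifts to an infinitesimal rigid motion of the plane. By periodicity, it is a translation. Hence the elongations control the displacement modulo translations, and this remains true, uniformly, under small perturbations of the vertices.

Choose independent points $z_i$ according to $\nu$, conditioned to lie in a sufficiently small fixed disc around the $i$th vertex and on a fiber with direction within $\vartheta$ of $\pi/8$. The conditioning sets have $\nu$-measure bounded below with probability tending to one. Neighboring points $z_i,z_j$ form visible pairs. By Step 3, their elongations are $O_P(1)$. Subtracting the translation $v(z_1)$ from $v$, we obtain $v(z_i)=O_P(1)$ for all $i$.

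Every $x\in Y$ forms visible pairs with two of the $z_i$ in directions at least $\vartheta$ apart, since the excluded directions lie in four intervals of total length $20\vartheta$. Thus
\[
|v(x)|\le C\max_i|v(z_i)|+C\sum_{i\,:\,(x,z_i)\text{ visible}}|\delta_{x,z_i}(v)| .
\]
Let $Y'$ consist of the points that form no loose visible pair with any $z_i$. Step 3 and Markov's inequality give $\nu(Y\setminus Y')=o_P(1)$ and $\int_{Y'}|v|^{4/3}\dd\nu=O_P(1)$.

Let $Z$ consist of the probes and the base fibers with $\nu(Y'\cap g)<c/(2\rho)$. Then $\#Z=o_P(\rho)$. For $g\notin Z$, we have $|b_g(0)|\le|v(x)|+e_g^{1/2}$ for all $x\in g$. Raise this to the power $\frac43$, average over $Y'\cap g$, and sum over $g$. Together with \eqref{eq:apriori}, this completes the proof.
\end{proof}

\section{The lower bound}\label{sec:lower}

We test the minimizer against a locally defined stress that is nearly in equilibrium.

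\begin{lemma}[Lower bound]\label{lem:lower}
If $\E\int\Delta_f\dd f=O(1)$, then $W(\eps)\ge\phi(\Lambda)W_{\mathrm{Cox}}(\eps)-o_P(\rho)$.
\end{lemma}

\begin{proof}
Fix $K$ and a new parameter $\lambda\in(0,1)$. Retain a $K$-triangle if $y_T\ge1/K$ and each of its fibers belongs to at most $K^2$ $K$-triangles. Define $B$ using the retained triangles, so that $\|B\|\le C_K$. Choose a polynomial $P$ with
\[
(1-\lambda)\frac\lambda{\lambda+x}\le P(x)\le\frac\lambda{\lambda+x}\qquad\text{for }0\le x\le C_K^2,
\]
and define the stress $S=P(BB^*)\sigma$. Its components are bounded functions of balls of a fixed radius. Moreover,
\begin{equation}\label{eq:S}
\|S\|^2\le\langle S,\sigma\rangle,\qquad\|B^*P(BB^*)\|\le\sqrt\lambda .
\end{equation}

\emph{Step 1: The work of the stress.}
For $g\ne o$, the reflection at $o$ changes the sign of $\langle\one_o,P(BB^*)\one_g\rangle$. By Lemma~\ref{lem:local}, $\langle S,\sigma\rangle/(\rho L^2)$ converges to
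\[
\E\big[\sigma_o^2\langle\one_o,P(BB^*)\one_o\rangle\big]\ge(1-\lambda)\,\E\Big[\sigma_o^2\min_b\big(\|\one_o+Bb\|^2+\lambda\|b\|^2\big)\Big].
\]
Discard everything beyond generation $R$, and use $\|b_g\|^2\ge\frac12b_g(u_g)^2$ in that generation. This bounds the minimum below by $\phi_o^{R,2/\lambda}$, evaluated on the retained triangles. Almost surely, every triangle of $\cT$ is retained for all large $K$. Let $K\to\infty$, using the continuity of the recursion, and then $R\to\infty$, using Lemma~\ref{lem:rde}. For sufficiently large $K=K(\lambda)$, we obtain
\begin{equation}\label{eq:work}
\langle S,\sigma\rangle\ge(1-2\lambda)L^2\phi(\Lambda)W_{\mathrm{Cox}}(\eps)-o_P(\rho).
\end{equation}

\emph{Step 2: The net forces.}
Let $\chi_f$ be the displacement that equals one on $f$ and zero elsewhere, and put $F_f=\langle S,B\chi_f\rangle$. On the tree,
\[
F_o=\sum_g\sigma_g\langle\one_g,P(BB^*)B\chi_o\rangle .
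\]
By \eqref{eq:S}, the squares of the summands add up to at most $\lambda$. The reflection at $g$ changes the sign of the $g$th summand only. Averaging over independent reflections gives $\E F_o^4\le3\lambda^2$. By Lemma~\ref{lem:local},
\begin{equation}\label{eq:F}
\sum_fF_f^4\le3\lambda^2\rho L^2+o_P(\rho).
\end{equation}

\emph{Step 3: Testing the minimizer.}
Take the minimizer and the set $Z$ from Theorem~\ref{thm:korn}. Add to $Z$ the $o_P(\rho)$ fibers with $e_f^{1/2}+|b_f(0)|>\rho^{1/4}$. Let $\tilde b$ equal $b$ outside $Z$ and zero on $Z$, and put $z=\sigma+B\tilde b$.

Let $\mathcal X$ be the set of components of $z$ that belong to fibers in $Z$, to triangles that are not clean, or to triangles with $C_T>\rho^{1/8}$ or $\mathcal F_T\cap Z\ne\emptyset$. By Lemmas~\ref{lem:clean} and~\ref{lem:patch}, $\#\mathcal X=o_P(\rho)$. Outside $\mathcal X$, the error term in Lemma~\ref{lem:patch} is at most $\rho^{-1/8}$, and the patches are disjoint. Therefore,
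\[
\|z1_{\mathcal X^c}\|^2\le\min\cE_\eps+o_P(\rho).
\]
The components of $S$, the numbers $1/y_T$, and the degrees are bounded. H\"older's inequality, Theorem~\ref{thm:korn}, and \eqref{eq:apriori} give
\[
|\langle S,z1_{\mathcal X}\rangle|\le C_{K,\lambda}(\#\mathcal X)^{1/4}\Big(\sum_f\big(1+\|\tilde b_f\|^{4/3}\big)\Big)^{3/4}=o_P(\rho).
\]
Using $\|z1_{\mathcal X^c}-S\|^2\ge0$ and \eqref{eq:S}, we conclude that
\[
\min\cE_\eps\ge2\langle S,z\rangle-\|S\|^2-o_P(\rho)\ge\langle S,\sigma\rangle+2\langle B^*S,\tilde b\rangle-o_P(\rho).
\]
Split $\tilde b_f$ into $\tilde b_f-\tilde b_f(0)$ and the constant $\tilde b_f(0)$. Then
\[
|\langle B^*S,\tilde b\rangle|\le\sqrt\lambda\,\|\sigma\|\Big(\sum_fe_f\Big)^{1/2}+\Big(\sum_fF_f^4\Big)^{1/4}\Big(\sum_{f\notin Z}|b_f(0)|^{4/3}\Big)^{3/4}.
\]
By \eqref{eq:F}, this is at most $\sqrt\lambda\,O_P(\rho)+o_P(\rho)$, where the $O_P$ term depends on neither $K$ nor $\lambda$. Combining this with \eqref{eq:work} and letting $\lambda\to0$ proves the lemma.
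\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\Lambda\in(0,\infty)$. In view of Lemma~\ref{lem:upper}, it remains to remove the hypothesis of Lemma~\ref{lem:lower}. Fix $\delta\in(0,1)$, and vary the intensity while keeping $\kappa$ fixed. Since $0\le\E\min\cE_\eps\le C\rho$, formula \eqref{eq:russo} provides an intensity $\rho'\in[(1-\delta)\rho,\rho]$ at which $\E\int\Delta_f\dd f\le C/\delta$. Every subsequence has a further subsequence with $\rho'/\rho\to a\in[1-\delta,1]$. Thinning $\cP$ to intensity $\rho'$ does not increase the minimal energy. Lemma~\ref{lem:lower} and the concavity of $\phi$ give
\[
\frac{W(\eps)}{W_{\mathrm{Cox}}(\eps)}\ge a\,\phi(a^5\Lambda)-o_P(1)\ge(1-\delta)^6\phi(\Lambda)-o_P(1).
\]
As $\delta$ is arbitrary, convergence in probability follows.

The energy is nondecreasing in $\kappa$. Comparison with finite positive values of $\Lambda$, together with Theorem~\ref{thm:shape}, settles the case $\Lambda=0$ and gives the lower bound for $\Lambda=\infty$. The upper bound for $\Lambda=\infty$ follows from \eqref{eq:affine}, which requires only $\kappa\rho^2\to0$. Finally, $0\le W\le C\,\#\cP$ implies uniform integrability of the ratio, and hence convergence in $L^1$.
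\end{proof}

\section{Conclusions and future work}\label{sec:concl}

For dense isotropic planar beam networks in a fixed periodic cell, we have reduced the effective elasticity tensor to the single-fiber problem \eqref{eq:rde}--\eqref{eq:phi}. The joints enter only through the function $w$. The ratio $\gamma/\mu$ and the cell size do not enter at all.

The proof gives no rate of convergence, and a rate would be needed to judge the formula at the densities used in simulations. The slope of $\phi$ at zero gives the constant in the bending law $W\sim\mathrm{const}\cdot\kappa\rho^6$ when $\rho\to\infty$ is followed by $\Lambda\to0$. We have not shown that these two limits commute, nor have we treated cells that grow with $\rho$. Networks with a preferred fiber direction and sheets of finite thickness, such as the paper model of \cite{GHMRS}, are natural next cases.

\end{document}
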